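# A sharp curvature threshold for equilibrium problems without monotonicity in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equilibrium problems on a bounded closed convex subset of a complete CAT$(-\kappa)$ space, $\kappa>0$. The bifunction $f$ is upper semicontinuous in its first variable, convex and lower semicontinuous in its second, and of Lipschitz type with constants $c_1,c_2>0$. Neither monotonicity nor the existence of a solution is assumed. For every $\varepsilon>2\sqrt{c_1c_2/\kappa}$, we give an iteration that converges strongly to a point $x$ with $f(x,y)\ge-\varepsilon d(x,y)$ for all $y$. For fixed $c_1,c_2,\kappa,\varepsilon$, the number of iterations is at most linear in the diameter and logarithmic in the initial residual and the inverse accuracy, in any dimension. The threshold is optimal for all $c_1,c_2,\kappa$. Below it, such a point need not exist in infinite-dimensional hyperbolic space, and locating one in hyperbolic 3-space can take a number of queries exponential in the diameter. On positive definite matrices of order at least four, exponentially many queries can be needed even when $\varepsilon$ is proportional to the diameter.

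**MSC:** 65K15; 47J25; 90C33; 90C60; 53C23

**Keywords:** Equilibrium problems; Nonmonotone bifunctions; Lipschitz-type condition; Query complexity; Hadamard spaces

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space $(X,d)$, and let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$. The equilibrium problem (EP) asks for $x^*\in C$ with

$$f(x^*,y)\ge0,\qquad\forall y\in C.\tag{1.1}$$

It goes back to Fan [15] and Blum and Oettli [7], and Colao et al. [10] carried it to Hadamard manifolds. Many explicit methods for (1.1) rest on Mastroeni's Lipschitz-type condition [22],

$$f(x,z)\le f(x,y)+f(y,z)+c_1d^2(x,y)+c_2d^2(y,z),\qquad\forall x,y,z\in C.\tag{1.2}$$

The standard one is the extragradient method:

$$\begin{cases}y_n=\arg\min_{y\in C}\{f(x_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\},\\ x_{n+1}=\arg\min_{y\in C}\{f(y_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\}.\end{cases}\tag{1.3}$$

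Khatibzadeh and Mohebbi [19] analysed (1.3) in Hadamard spaces, and Iusem and Mohebbi [18] gave linesearch versions. Aremu, Jolaoso and Oyewole [2], whose paper is our starting point, combined (1.3) with a self-adaptive step size and an anchor point, and added a fixed-point constraint.

All three papers assume that $f$ is pseudomonotone, as does the recent work of Després and Pischke [12]. Methods for nonmonotone problems in Hilbert spaces, such as [14], assume instead that the dual problem is solvable. These assumptions come from the linear theory. We ask whether the geometry of the space can take their place.

Call $x\in C$ an **$\varepsilon$-solution** of (1.1) if

$$f(x,y)\ge-\varepsilon\,d(x,y),\qquad\forall y\in C.\tag{1.4}$$

When $c_1=c_2=0$ and $f(x,\cdot)$ is lower semicontinuous and bounded below, Ekeland's principle gives $\varepsilon$-solutions for all $\varepsilon>0$ [6, 23]. When $c_1,c_2>0$, no tolerance independent of the diameter of $C$ can be guaranteed in Hilbert space (Example 4.2). The same happens for fixed points of Lipschitz maps: the tolerance in Goebel's theorem [16], and in the recent algorithms of Diakonikolas [13] and Bravo, Cominetti and Lee [8], is proportional to the diameter. Negative curvature, for its part, is known mainly as an obstacle to fast algorithms [11].

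We show that curvature at most $-\kappa<0$ replaces monotonicity exactly down to the tolerance

$$\varepsilon_*=2\sqrt{c_1c_2/\kappa}.$$

For bounded $C$, and under (1.2) and the convexity and semicontinuity assumptions of Section 2, our contributions are as follows.

(i) In every complete CAT$(-\kappa)$ space, $\varepsilon$-solutions exist for all $\varepsilon>\varepsilon_*$. For fixed parameters and initial residual, one is located in $O(1+\operatorname{diam}C)$ iterations, in any dimension (Theorem 3.3).

(ii) For every $\varepsilon<\varepsilon_*$, some problem in infinite-dimensional hyperbolic space has no $\varepsilon$-solution (Theorem 3.8).

(iii) For every $\varepsilon<\varepsilon_*$, locating $\varepsilon$-solutions on sets of diameter at most $R$ in hyperbolic 3-space takes $\Omega(e^{\sqrt\kappa R/6})$ queries in the worst case, even with randomization (Theorem 3.9).

(iv) The numerical section of [2] considers a tree and the positive definite matrices. On trees the threshold is zero. On matrices of order at least four, the worst-case cost is exponential even for a tolerance proportional to the diameter (Section 4).

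We treat the EP alone, without the fixed-point constraint of [2].

Several ingredients have earlier sources. Kimura and Ogihara [20] used $\cosh d$ to regularize monotone problems in CAT$(-1)$ spaces. Hiding a solution at the end of a path is due to Hirsch, Papadimitriou and Vavasis [17], and random paths are standard in lower bounds for local search [1]. Section 4 adapts an idea of Lin and Sternfeld [21].

The main obstacle in (ii) and (iii) is that the usual bifunction $\langle V(x),\exp_x^{-1}y\rangle$ is not convex in $y$ in hyperbolic space [24]. We replace it by the least action of a charged particle in a magnetic field. For a suitable mass, this action is convex and satisfies (1.2) with the optimal constants.

## 2 Preliminaries

We refer to [3, 9] for Hadamard and CAT$(-\kappa)$ spaces. The point at fraction $t$ of the geodesic from $x$ to $y$ is written $(1-t)x\oplus ty$, and $t_+=\max\{t,0\}$. All bifunctions vanish on the diagonal. Our assumptions are:

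- **(A1)** $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$;
- **(A2)** $f(\cdot,y)$ is upper semicontinuous in the metric topology for every $y\in C$;
- **(A3)** $f$ satisfies (1.2) with constants $c_1,c_2>0$.

Condition (A2) is weaker than the Δ-upper semicontinuity required in [2], and equivalent to it when $C$ is compact. Throughout we put

$$L=2\sqrt{c_1c_2},\qquad\nu=\sqrt{c_1/c_2}.$$

Replacing $d$ by $\sqrt\kappa\,d$ turns a CAT$(-\kappa)$ space into a CAT$(-1)$ space, $c_i$ into $c_i/\kappa$, and $\varepsilon$ into $\varepsilon/\sqrt\kappa$. We may therefore take $\kappa=1$ in the proofs, and then $\varepsilon_*=L$.

**Definition 2.1** A *query* at $x\in C$ returns the whole function $f(x,\cdot)$. All other computation is free. A possibly randomized algorithm *locates $\varepsilon$-solutions to within $\gamma$* for a family of bifunctions on $C$ if, for each member, it returns with probability at least $1/2$ a point within distance $\gamma$ of an $\varepsilon$-solution. Its cost is the largest number of queries it makes.

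For instance, one iteration of (1.3) costs two queries.

**Lemma 2.2** ([3]) *A convex lower semicontinuous real function on a nonempty bounded closed convex subset of a Hadamard space attains its minimum.*

**Lemma 2.3** ([4]) *The closed unit ball of an infinite-dimensional Hilbert space has a Lipschitz self-map $S$ with $\inf_x|Sx-x|>0$.*

**Lemma 2.4** *Let $X$ be CAT$(-1)$, $u\in X$ and $\psi=\cosh d(u,\cdot)$. Then $\psi(y)\le e^{d(x,y)}\psi(x)$ for all $x,y$. If $c$ is a unit-speed geodesic in the closed ball of radius $\rho$ about $x$, then $t\mapsto\psi(c(t))-\frac12e^{-\rho}\psi(x)t^2$ is convex.*

*Proof* The first claim follows from $\cosh(r+t)\le e^t\cosh r$ for $t\ge0$. Comparison with the hyperbolic plane gives
$$\psi(c(t-h))+\psi(c(t+h))\ge2\cosh h\;\psi(c(t)).$$
Hence $(\psi\circ c)''\ge\psi\circ c\ge e^{-\rho}\psi(x)$ in the sense of distributions. □

**Example 2.5** Let $X$ be a Hadamard space and $T:C\to X$ a $\Lambda$-Lipschitz map. Put
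$$f_T(x,y)=\tfrac12d^2(y,Tx)-\tfrac12d^2(x,Tx).$$
The Cauchy–Schwarz inequality for quasilinearization [5] gives
$$f_T(x,z)-f_T(x,y)-f_T(y,z)\le d(Tx,Ty)\,d(y,z)\le\Lambda\,d(x,y)\,d(y,z).$$
So (A1)–(A3) hold whenever $L\ge\Lambda$. They still hold, with the same constants, after adding $g(y)-g(x)$ for any convex lower semicontinuous $g:C\to\mathbb R$. In particular, $c_1$ and $c_2$ do not bound the *residual* of a given point $x$, that is, the least $\varepsilon$ for which (1.4) holds.

## 3 Main results

Let $X$ be a complete CAT$(-1)$ space, and let $C\subset X$ be nonempty, closed and convex, with diameter $R<\infty$. Our method takes short steps on a regularized problem. It first lowers the weight of the regularizer, and then shrinks the steps.

**Algorithm 3.1** (Anchored trust-region algorithm)

*Initialization:* Choose $u\in C$, $\varepsilon>0$ and $\theta\in(0,1)$. Put $x_0=u$, $\psi=\cosh d(u,\cdot)$ and
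$$\xi=\frac{\theta}{16(1+\nu)},\qquad\alpha_0=\frac{\theta\xi}8,\qquad\eta=\frac{\theta\alpha_0}8,\qquad\tau_0=\max\Big\{\varepsilon,\frac{g_0}{\nu\alpha_0^2}\Big\},$$
where $g_0=-\min\{f(u,y):y\in C,\ d(u,y)\le\nu\alpha_0\}$.

*Step 1:* Put $\sigma_n=\tau_n\psi(x_n)$ and compute
$$x_{n+1}\in\arg\min\{f(x_n,y)+\tau_n\psi(y):y\in C,\ d(x_n,y)\le\alpha_n\}.$$

*Step 2:* Put
$$(\tau_{n+1},\alpha_{n+1})=\begin{cases}((1-\eta)\tau_n,\ \alpha_n)&\text{if }\sigma_k>(1-\theta/4)\varepsilon\text{ for all }k\le n,\\(\tau_n,\ (1-\xi)\alpha_n)&\text{otherwise.}\end{cases}$$
Increase $n$ by one and return to Step 1.

The minima exist by Lemma 2.2, and each iteration costs one query. For the analysis, define
$$\Phi_\tau(x,y)=f(x,y)+\tau\psi(y)-\tau\psi(x),$$
$$m_\tau(x,r)=\max\{-\Phi_\tau(x,y):y\in C,\ d(x,y)\le r\}.$$
Note that $\Phi_\tau$ satisfies (A1)–(A3) with the same constants as $f$.

**Lemma 3.2** *Assume* (A1) *and* (A3). *Let $x\in C$, $\tau,\alpha>0$, $\beta=\nu\alpha$ and $s=\tau\psi(x)e^{-\alpha-\beta}$. If $x'$ attains the maximum defining $m_\tau(x,\alpha)$, then*
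$$m_\tau(x',\beta)\le\max\{m_\tau(x,\beta)-s\alpha\beta,\ s\beta^2\}+L\alpha\beta.$$

*Proof* Apply (A3) to the triples $(x,x',z)$ with $d(x',z)\le\beta$. Since $c_1\alpha^2+c_2\beta^2=L\alpha\beta$, we get
$$m_\tau(x',\beta)\le m_\tau(x,\alpha+\beta)-m_\tau(x,\alpha)+L\alpha\beta.\tag{3.1}$$

Let $c:[0,D]\to C$ be the unit-speed geodesic from $x$ to a point attaining $m_\tau(x,\alpha+\beta)$. For $t\ge0$ put $\varphi(t)=-\Phi_\tau(x,c(\min\{t,D\}))$. This function is continuous, concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(t)\le m_\tau(x,t)$. By Lemma 2.4, $\varphi(t)+st^2/2$ is concave on $[0,D]$. Moreover,
$$m_\tau(x,\alpha+\beta)-m_\tau(x,\alpha)\le I:=\varphi(\alpha+\beta)-\varphi(\alpha).$$

If $I\le s\beta^2$, the claim follows from (3.1). Suppose that $I>s\beta^2$. Then
$$\varphi'(t)-\varphi'(t+\beta)\ge s\beta\quad\text{for almost every }t\in(0,\alpha).$$
Indeed, for $t+\beta<D$ this is strong concavity. For $t+\beta>D$ it holds because $\varphi'(t+\beta)=0$ and $\varphi'(t)\ge I/\beta$. Integration gives $\varphi(\beta)-I\ge s\alpha\beta$. Hence $I\le m_\tau(x,\beta)-s\alpha\beta$, and (3.1) again gives the claim. □

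**Theorem 3.3** *Let $C$ be a nonempty closed convex subset, of finite diameter $R$, of a complete CAT$(-\kappa)$ space with $\kappa>0$. Let $f$ satisfy* (A1)–(A3). *Then* (1.1) *has an $\varepsilon$-solution for every $\varepsilon>2\sqrt{c_1c_2/\kappa}$.*

*More precisely, let $\kappa=1$ and $L\le(1-\theta)\varepsilon$. Then the sequence of Algorithm 3.1 converges strongly to an $\varepsilon$-solution $\bar x$. There is an index*
$$N\le1+\frac{1024(1+\nu)}{\theta^3}\Big(R+\ln\frac{4\tau_0}{3\varepsilon}\Big)\tag{3.2}$$
*such that $d(x_{N+k},\bar x)\le\frac\theta8(1-\xi)^k$ for all $k\ge0$.*

*Proof* By scaling, it suffices to prove the second part.

*Convergence.* Let $N$ be the first index with $\sigma_N\le(1-\theta/4)\varepsilon$. Since $\sigma_0=\tau_0\ge\varepsilon$, we have $N\ge1$. For $n<N$,
$$\tfrac34\varepsilon<\sigma_n\le\tau_0e^{R-\eta n},$$
so $N$ is finite and satisfies (3.2). Next, $\alpha_{N+k}=(1-\xi)^k\alpha_0$ and $\alpha_0/\xi=\theta/8$. Thus $\{x_n\}$ converges to some $\bar x\in C$ at the stated rate.

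*The regularizer dominates $L$.* Put $\beta_n=\nu\alpha_n$ and $\rho_n=\alpha_n+\beta_n$, so that $\rho_n\le\theta^2/128$. By Lemma 2.4, for all $n$,
$$\sigma_n\ge(1-\theta/4)(1-\eta)e^{-\alpha_0-\theta/8}\varepsilon\ge(1-0.4\theta)\varepsilon.$$
Hence $L\le(1-\theta)\varepsilon\le(1-0.6\theta)\sigma_n$. Consequently $s_n=\sigma_ne^{-\rho_n}$ satisfies
$$s_n-L\ge\theta\sigma_n/2.\tag{3.3}$$

*An invariant.* We claim that
$$m_n:=m_{\tau_n}(x_n,\beta_n)\le2\sigma_n\beta_n\rho_n,\qquad\forall n\ge0.\tag{3.4}$$
Since $u$ minimizes $\psi$, we have $m_0\le g_0\le\tau_0\alpha_0\beta_0$, which gives the case $n=0$. If (3.4) holds for $n$, then Lemma 3.2 and (3.3) give
$$m_{\tau_n}(x_{n+1},\beta_n)\le\sigma_n\beta_n\max\{2\rho_n-\tfrac12\theta\alpha_n,\ \rho_n\}=\sigma_n\beta_n(2\rho_n-\tfrac12\theta\alpha_n).\tag{3.5}$$

*Case 1: $n<N$.* Replacing $\tau_n$ by $\tau_{n+1}$ raises the left side of (3.5) by at most
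$$\eta\sigma_ne^{\alpha_n}(e^{\beta_n}-1)\le2\eta\sigma_n\beta_n=\tfrac14\theta\alpha_n\sigma_n\beta_n.$$
Also $\sigma_{n+1}\ge(1-2\alpha_n)\sigma_n$ and $\rho_n\le\theta/16$. Therefore
$$m_{n+1}\le\sigma_n\beta_n(2\rho_n-\tfrac14\theta\alpha_n)\le2(1-2\alpha_n)\sigma_n\beta_n\rho_n\le2\sigma_{n+1}\beta_{n+1}\rho_{n+1}.$$

*Case 2: $n\ge N$.* Now $m_{n+1}$ is at most the left side of (3.5). Since $4\xi\rho_n=\theta\alpha_n/4$ and $2\rho_n\le\theta/4$,
$$2\sigma_{n+1}\beta_{n+1}\rho_{n+1}\ge2(1-\alpha_n-2\xi)\sigma_n\beta_n\rho_n\ge\sigma_n\beta_n(2\rho_n-\tfrac12\theta\alpha_n).$$
This proves (3.4).

*The limit.* Let $\tau=\tau_N$ and $y\in C\setminus\{\bar x\}$. For large $n$ we have $d(x_n,y)\ge\beta_n$, so convexity and (3.4) give
$$\Phi_\tau(x_n,y)\ge-\frac{m_n}{\beta_n}d(x_n,y)\ge-2\sigma_n\rho_nR\longrightarrow0.$$
By (A2), $\Phi_\tau(\bar x,y)\ge0$ for all $y\in C$. Apply this to the point at distance $t$ from $\bar x$ on the geodesic to $y$:
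$$0\le\frac{t}{d(\bar x,y)}f(\bar x,y)+\tau\psi(\bar x)(e^t-1).$$
Dividing by $t$ and letting $t\to0$ gives $f(\bar x,y)\ge-\tau\psi(\bar x)d(\bar x,y)$. Finally, $\tau\psi(\bar x)\le e^{\theta/8}\sigma_N\le\varepsilon$. □

**Remark 3.4** Let $\kappa=1$. If $u$ has residual at most $G$, then $\tau_0\le\max\{\varepsilon,G/\alpha_0\}$. For fixed $\theta$ and $\nu$, an $\varepsilon$-solution is then located to within $\gamma\le1$ with
$$O\big(1+R+\ln(1+G/\varepsilon)+\ln(1/\gamma)\big)$$
queries. The constants enter the algorithm only through $\nu$ and the margin $\theta$. For example, the choice $\nu=1$, $\theta=1/2$ succeeds whenever $\varepsilon\ge4\max\{c_1,c_2\}$.

We now show that the threshold is optimal. For a real Hilbert space $E$, let $\mathbb H_E=E\times(0,\infty)$ carry the metric $(|dx|^2+dh^2)/h^2$. This is hyperbolic space, a complete CAT$(-1)$ space.

We identify the tangent vector $(\dot x,\dot h)$ at $(x,h)$ isometrically with $(\dot x/h,\dot h/h)\in E\oplus\mathbb R$. Let $\mathbf n=(0,1)$, and write vectors as $J=\hat J+J_0\mathbf n$ with $\hat J\in E$. A constant vector $V=b+b_0\mathbf n$ then defines a vector field, with covariant derivative
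$$\nabla_JV=\langle b,J\rangle\mathbf n-b_0\hat J.\tag{3.6}$$
For $|V|\le1$, put $a(V)=1-|b|^2/6$ and
$$A_V(p,q)=\inf_\gamma\int_0^1\Big(\frac{a(V)}2|\gamma'|^2+\langle V,\gamma'\rangle\Big)dt,$$
where $\gamma$ runs over piecewise smooth curves from $p$ to $q$.

**Lemma 3.5** *Let $|V|\le1$, $a=a(V)$ and $d=d(p,q)$.*

(i) *The infimum is attained by a smooth curve of constant speed $\ell$, where $a\ell^2\le d^2$ and $\ell\le d+2.4$. In particular, $\ell\le1.1d$ and $A_V(p,p)=0$.*

(ii) *The function $A_V(p,\cdot)$ is convex.*

*Proof* Put $s=|b|$ and $\omega=s/(2a)\le3/5$. By (3.6),
$$\Omega(J,Y):=\langle\nabla_JV,Y\rangle-\langle\nabla_YV,J\rangle=\langle b,J\rangle Y_0-\langle b,Y\rangle J_0.$$
The first variation of the action along a field $J$ with $J(0)=0$ is
$$\langle V,J(1)\rangle+\int_0^1\big(a\langle\nabla_tJ,\gamma'\rangle+\Omega(J,\gamma')\big)dt.\tag{3.7}$$

(i) Take a finite-dimensional subspace of $E$ containing $b$ and the horizontal coordinates of $p$ and $q$. Orthogonal projection onto it does not increase the action. Tonelli's theorem therefore gives a smooth minimizer $\gamma$.

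By (3.7), $a\nabla_t\gamma'=\langle\mathbf n,\gamma'\rangle b-\langle b,\gamma'\rangle\mathbf n$. This vector is orthogonal to $\gamma'$, so the speed is a constant $\ell$, and $|\nabla_t\gamma'|\le2\omega\ell$. We may assume that $\ell>0$.

Put $\varphi(t)=\frac12d^2(p,\gamma(t))$ and $\mu=(2\ell^2\varphi-\varphi'^2)^{1/2}$. Thus $\mu/\ell$ is the length of the component of $\nabla\frac12d^2(p,\cdot)$ orthogonal to $\gamma'$. The Hessian of $\frac12d^2(p,\cdot)$ is at least the metric, so
$$\varphi''\ge\ell^2-2\omega\mu.$$
We always have $\varphi'\le\ell^2t$. On any interval $[0,t_0]$ where $\varphi'\ge0$, it follows that
$$(\mu^2)'=2\varphi'(\ell^2-\varphi'')\le4\omega\ell^2t\mu.$$
On that interval, therefore, $\mu\le\omega\ell^2t^2$ and $\varphi''\ge\ell^2(1-2\omega^2t^2)>0$. Since $\varphi'(0)=0$ and $\varphi''(0)=\ell^2$, these bounds persist on $[0,1]$. Integrating twice and using $a^2\ge1/2$, we obtain
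$$d^2\ge\ell^2(1-\omega^2/3)\ge a\ell^2.$$
Comparison with the geodesic gives $\frac a2\ell^2-\ell\le\frac a2d^2+d$, so $\ell-d\le2/a\le2.4$.

(ii) Take minimizers $\gamma_0,\gamma_1$ from $p$ to $q_0,q_1$, in a common finite-dimensional subspace as above. Put $\gamma_r(t)=(1-r)\gamma_0(t)\oplus r\gamma_1(t)$. It suffices to show that the action of $\gamma=\gamma_r$ is convex in $r$.

Let $J=\partial_r\gamma_r$ and $j=|J|$, so that $\nabla_rJ=0$ and $J(0)=0$. Differentiating (3.7) with the help of (3.6), we find that the second derivative of the action is
$$\langle\nabla_JV,J\rangle\big|_{t=1}+\int_0^1\big(a|\nabla_tJ|^2+\langle U,\nabla_tJ\rangle+a|J\wedge\gamma'|^2+\langle P,\gamma'\rangle\big)dt.\tag{3.8}$$
Here $U$ and $P$ represent $\Omega(J,\cdot)$ and $(\nabla_J\Omega)(J,\cdot)$, namely
$$U=\langle b,J\rangle\mathbf n-J_0b,\qquad P=|\hat J|^2b-\langle b,J\rangle\hat J.$$
Both are orthogonal to $J$, and
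$$|U|^2=\langle b,J\rangle^2+s^2J_0^2,\qquad|P|^2\le j^2\big(s^2|\hat J|^2-\langle b,J\rangle^2\big).$$
Where $J\neq0$, complete the squares in the components of $\nabla_tJ$ and $\gamma'$ orthogonal to $J$. This bounds the integrand of (3.8) below by
$$aj'^2-\frac{|U|^2+|P|^2/j^2}{4a}\ge a(j'^2-\omega^2j^2).$$
The last bound also holds almost everywhere on $\{J=0\}$, where $U=P=0$.

Next, integrate the identity
$$j'^2-\omega^2j^2=(j'-\omega\cot(\omega t)j)^2+(\omega\cot(\omega t)j^2)',$$
reading $\omega\cot(\omega t)$ as $1/t$ when $\omega=0$. It shows that the integral in (3.8) is at least $a\omega\cot\omega\;j(1)^2$.

Write $s=\sin\vartheta$ with $\vartheta\in[0,\pi/2]$. Since $b_0\le\cos\vartheta$,
$$\langle\nabla_JV,J\rangle\ge-\sin\vartheta\,|\hat J||J_0|-\cos\vartheta\,|\hat J|^2\ge-\frac{1+\cos\vartheta}2\,j^2.$$
Finally, $a\vartheta\ge(1-s^2/6)(s+s^3/6+3s^5/40)\ge s$, so $\omega\le\vartheta/2$. For $s>0$ this gives
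$$a\omega\cot\omega=\frac s2\cot\omega\ge\frac{\sin\vartheta}2\cot\frac\vartheta2=\frac{1+\cos\vartheta}2.$$
For $s=0$ both ends equal $1$. Hence (3.8) is nonnegative. □

The next lemma lets $V$ vary slowly with the base point.

**Lemma 3.6** *Let $C\subset\mathbb H_E$ be bounded and convex, and let $B\ge4$. Let $V:C\to E\oplus\mathbb R$ be $B^{-2}$-Lipschitz with $|V|\le1$. Put $\chi(t)=\frac12(t-B)_+^2$ and*
$$f_V(p,q)=A_{V(p)}(p,q)+\big(1-a(V(p))\big)\chi(d(p,q)).$$
*Then $f_V$ is Lipschitz continuous, is convex in $q$, vanishes on the diagonal, and satisfies $f_V(p,q)\ge-1.1d(p,q)$. For $d_1=d(p_1,p_2)$ and $d_2=d(p_2,p_3)$,*
$$\Delta:=f_V(p_1,p_3)-f_V(p_1,p_2)-f_V(p_2,p_3)\le d_1d_2+\frac7B(d_1^2+d_2^2).\tag{3.9}$$

*Proof* Lemma 3.5 gives convexity, and also $-1.1d\le f_V(p,q)\le d+d^2/2$ for $d=d(p,q)$.

For $i=1,2$, let $a_i=a(V(p_i))$, and let $\ell_i$ be the length of the minimizer for $A_{V(p_i)}(p_i,p_{i+1})$. Concatenate the two minimizers and traverse the result at constant speed. This competitor for $A_{V(p_1)}(p_1,p_3)$ gives $\Delta\le\Delta_1+\Delta_2$, where
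$$\Delta_1=a_1\ell_1\ell_2+(1-a_1)\big[\chi(d_1+d_2)-\chi(d_1)-\chi(d_2)\big],$$
$$\Delta_2=(a_1-a_2)\big(\tfrac12\ell_2^2-\chi(d_2)\big)+B^{-2}d_1\ell_2.$$

We have $|a_1-a_2|\le B^{-2}d_1/3$. By Lemma 3.5(i), $\ell_2^2-d_2^2\le6d_2$, so $0\le\frac12\ell_2^2-\chi(d_2)\le(B+3)d_2$. As $B\ge4$, it follows that $\Delta_2\le d_1d_2/B$.

If $d_1+d_2\le B$, the bracket in $\Delta_1$ vanishes, and
$$\Delta_1\le\sqrt{a_1/a_2}\;d_1d_2\le(1+1/B)d_1d_2.$$
If $d_1+d_2>B$, the bracket is at most $d_1d_2$, and $\ell_1\ell_2\le d_1d_2+3(d_1+d_2)$. Hence
$$\Delta_1\le d_1d_2+3(d_1+d_2)\le d_1d_2+\frac6B(d_1^2+d_2^2).$$
This proves (3.9) in both cases.

The same estimates with $\ell_i\le1.1d_i$ give $\Delta\le2d_1d_2$. Together with $|f_V(p,q)|\le1.1d+d^2/2$, this shows that $f_V$ is Lipschitz in each variable, uniformly on $C$. □

We can now embed a Euclidean fixed-point problem in an EP for any tolerance below the threshold.

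**Lemma 3.7** *Let $0<\varepsilon<L$ and $\Lambda>0$. There is $M=M(\varepsilon,c_1,c_2,\Lambda)\ge1$ with the following property. Let $Q\subset E$ be nonempty, closed, convex and contained in the ball of radius $\rho\ge1$ about $0$. Then*
$$C=\{(x,h):x\in Q,\ h\ge e^{-3M},\ |x|^2+h^2\le4\rho^2\}$$
*is closed and convex in $\mathbb H_E$, and $\operatorname{diam}C\le2\ln\rho+6M+2$.*

*Let $F:Q\to E$ be $\Lambda$-Lipschitz, with $|F|\le2$ and $x+F(x)\in Q$ for all $x\in Q$. Then there is a Lipschitz continuous bifunction $f$ on $C$ satisfying* (A1)–(A3) *such that:*

(i) *every $\varepsilon$-solution $(x,h)$ has $h<e^{-M}$ and $|F(x)|<1/2$;*

(ii) *if $F(x)=0$, then $(x,e^{-2M})$ solves* (1.1)*;*

(iii) *the function $f((x,h),\cdot)$ depends on $F$ only through $F(x)$.*

*Proof* The set $C$ is the intersection of the convex set $Q\times(0,\infty)$, a horoball and a hyperbolic half-space. Any two of its points can be joined by moving vertically to height $\rho$, then horizontally, then vertically again. This gives the diameter bound.

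Fix $\lambda\in(\varepsilon,L)$. Choose $B\ge4$, and then $M\ge1$, so that
$$\frac{7\lambda}B\le\Big(1-\frac\lambda L\Big)\min\{c_1,c_2\},\qquad3\Big(\Lambda e^{-M}+\frac3M\Big)\le B^{-2}.$$
On $C$ define
$$z=\min\Big\{1,\ 2+\frac{\ln h}M\Big\}\in[-1,1],\qquad W=(1-|z|)F(x)-z\mathbf n,\qquad V=-\frac W{\max\{|W|,1/3\}}.$$
Along a unit-speed geodesic, $|x'|\le h$ and $|z'|\le1/M$. Moreover, $1-|z|=0$ when $h\ge e^{-M}$. Hence $W$ is $(\Lambda e^{-M}+3/M)$-Lipschitz, and $V$ is $B^{-2}$-Lipschitz.

Put $f=\lambda f_V$. Since $Ld_1d_2\le c_1d_1^2+c_2d_2^2$, Lemma 3.6 gives (A1)–(A3). Claim (iii) holds by construction. In the situation of (ii), $V$ vanishes at $p=(x,e^{-2M})$, so $f(p,q)=\frac\lambda2d^2(p,q)\ge0$.

For (i), suppose that $p=(x,h)$ has $h\ge e^{-M}$ or $|F(x)|\ge1/2$. Then $|W|^2\ge1/5$, so $|V(p)|=1$. The geodesic $c$ from $p$ with velocity $-V(p)$ stays in $C$ for a short time:

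- if $z=1$, it descends vertically;
- if $z=-1$, it ascends vertically;
- if $|z|<1$, only the constraint $x\in Q$ can be active, and the horizontal coordinate moves towards $x+F(x)\in Q$.

Using $c$ as a competitor gives $f(p,c(t))\le-\lambda t+o(t)$. Since $\lambda>\varepsilon$, the point $p$ is not an $\varepsilon$-solution. □

**Theorem 3.8** *Let $\kappa,c_1,c_2>0$ and $0<\varepsilon<2\sqrt{c_1c_2/\kappa}$. In infinite-dimensional hyperbolic space of curvature $-\kappa$, there are a nonempty bounded closed convex set $C$ and a Lipschitz continuous bifunction on $C$ that satisfies* (A1)–(A3) *and has no $\varepsilon$-solution.*

*Proof* Take $\kappa=1$ and $E=\ell^2$. Rescaling the map of Lemma 2.3 gives a ball $Q$ and a Lipschitz map $S:Q\to Q$ with $|Sx-x|\ge1$. Apply Lemma 3.7(i) to $F(x)=(Sx-x)/|Sx-x|$. □

In finite dimension, the same number separates linear from exponential cost.

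**Theorem 3.9** *Let $\kappa,c_1,c_2>0$ and $0<\varepsilon<2\sqrt{c_1c_2/\kappa}$. There is $c_0>0$ such that the following holds for all sufficiently large $R$. In hyperbolic 3-space of curvature $-\kappa$, there are a compact convex set $C$ of diameter at most $R$ and a finite family of bifunctions on $C$ such that:*

(i) *each member is Lipschitz continuous, satisfies* (A1)–(A3) *and has an exact solution;*

(ii) *locating $\varepsilon$-solutions to within $1/\sqrt\kappa$ costs at least $c_0e^{\sqrt\kappa R/6}$ queries.*

*Proof* Take $\kappa=1$ and $E=\mathbb R^2$. For an integer $m\ge1$, put $l=100m^2$, $n=ml+2$ and $Q=[-2n,2n]^2$.

*The family.* Let $w(0)=0,w(1),\dots,w(n)$ be a walk with steps $\pm1$. Interpolate it linearly, and extend it by constants outside $[0,n]$. Write $[v]=\max\{-1,\min\{1,v\}\}$. For $x=(x_1,x_2)\in Q$, put $t=x_2-w(x_1)$ and
$$F_1=\big[\max\{\min\{1-|t|,\ n-x_1\},\ -2-x_1\}\big],$$
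$$F_2=-[t]\,\big[\max\{3-|t|,\ -x_1,\ 0\}\big].$$
The Lipschitz constant of $F=(F_1,F_2)$ is bounded by an absolute constant. We have $F_1=1$ for $x_1\le-3$, $F_1=-1$ for $x_1\ge n+1$, and $x_2F_2\le0$ for $|x_2|\ge n$. Hence $x+F(x)\in Q$. Also $F(n,w(n))=0$, and
$$F(x)=(-1,0)\quad\text{if }x_1\ge0\text{ and }|t|\ge3,\tag{3.10}$$
$$|F(x)|<\tfrac12\ \Longrightarrow\ |t|<\tfrac12\text{ and }|x_1-n|<\tfrac12.\tag{3.11}$$
To check (3.11), consider three cases:

- if $\frac12\le|t|\le2$, then $|F_2|\ge\frac12$;
- if $|t|>2$, then $F_1=-1$ for $x_1\ge-1$, and $|F_2|=1$ for $x_1\le-1$;
- if $|t|<\frac12$ and $|x_1-n|\ge\frac12$, then $|F_1|\ge\frac12$.

Lemma 3.7, with $\rho=3n$, assigns to each walk a bifunction satisfying (i). All of them live on one set $C$, with $\operatorname{diam}C\le6\ln m+O(1)$. It remains to show that fewer than $m$ queries do not suffice.

*The lower bound.* Choose the walk uniformly at random. By Lemma 3.7(iii), we may suppose that a query at $(x,h)$ returns $F(x)$. We may also suppose that, whatever the answers, the algorithm produces exactly $m$ points, the last being its output. Let $x^1,\dots,x^m$ be their horizontal coordinates.

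Consider a modified run, in which the $i$th query is answered truthfully if $x^i_1\le il$, and by $(-1,0)$ otherwise. In this run, $x^i$ depends only on the algorithm's randomness and on the first $(i-1)l$ steps of the walk. Let $\mathcal B_i$ be the event that
$$x_1^i>il\quad\text{and}\quad|x_2^i-w(x_1^i)|<3.$$
On $\mathcal B_i$, the integer $k=\min\{\lfloor x_1^i\rfloor,n\}\ge il$ satisfies $|w(k)-x_2^i|<4$. By parity, this leaves at most four values for $w(k)$. Given the algorithm's randomness and the first $(i-1)l$ steps, each value has probability at most $l^{-1/2}$. Therefore
$$\Pr(\mathcal B_1\cup\dots\cup\mathcal B_m)\le4m/\sqrt l=2/5.$$

If no $\mathcal B_i$ occurs, then by (3.10) the true run coincides with the modified one. Its output is then incorrect, for the following reason. An $\varepsilon$-solution has height less than $e^{-1}$, so any point within distance $1$ of it is within horizontal Euclidean distance $1$. By Lemma 3.7(i) and (3.11), a correct output would have $x_1^m>n-\frac32>ml$ and $|t|<\frac12+\sqrt2<3$. Then $\mathcal B_m$ would occur.

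Thus, for some walk, the algorithm succeeds with probability at most $2/5$. □

By Lemma 3.6, every point in these examples has residual at most $1.1\varepsilon_*$. The exponential cost is therefore not caused by a large initial residual.

## 4 Examples

We compare the two kinds of spaces considered in [2] with Hilbert space.

**Example 4.1** A complete $\mathbb R$-tree, such as the first space in [2, Example 4.1], is CAT$(-\kappa)$ for every $\kappa>0$. By Theorem 3.3, every bifunction satisfying (A1)–(A3) on a nonempty bounded closed convex subset has $\varepsilon$-solutions for all $\varepsilon>0$.

**Example 4.2** Let $C$ be the closed ball of radius $R$ in $\ell^2$, and let $Tx=RS(x/R)$, with $S$ from Lemma 2.3. Then $f_T$ satisfies (A1)–(A3) with constants independent of $R$. Taking $y=Tx$ in (1.4) shows that an $\varepsilon$-solution can exist only if $\varepsilon\ge\frac R2\inf_x|Sx-x|$.

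Now let $P(n,\mathbb R)$ be the Hadamard space of positive definite symmetric matrices, with the metric $\langle A,B\rangle_D=\operatorname{Tr}(D^{-1}AD^{-1}B)$.

**Theorem 4.3** *There are absolute constants $c_0,R_0>0$ with the following property. Let $n\ge4$, $R\ge R_0$ and $c_1,c_2>0$. Then there are a compact convex set $C\subset P(n,\mathbb R)$ of diameter $R$ and a finite family of bifunctions on $C$ such that:*

(i) *each member is continuous, satisfies* (A1)–(A3) *and has an exact solution;*

(ii) *locating $c_0\sqrt{c_1c_2}\,R$-solutions to within $c_0R$ costs at least $e^{c_0R}$ queries.*

*Proof* The matrices $\operatorname{diag}(A,B,I)$, with $A,B\in P(2,\mathbb R)$ of determinant one, form a closed convex subset. Up to the scale factor $\sqrt2$, it is isometric to the product $\mathbb H^2\times\mathbb H^2$ of two hyperbolic planes. We work in this product.

*Two stars.* Fix $o\in\mathbb H^2$ and a large $\rho$. Let $C$ be the product of two copies of the closed disc of radius $\rho$ about $o$. Place $M=\lfloor e^{\rho/2}\rfloor$ equally spaced points $a_1,\dots,a_M$ on the boundary circle. Then
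$$\operatorname{dist}(a_i,[o,a_j])\ge\rho/2\qquad(i\ne j).\tag{4.1}$$
Indeed, if the angle $\vartheta$ at $o$ is at least $\pi/2$, the distance is $\rho$. Otherwise its hyperbolic sine is $\sinh\rho\sin\vartheta\ge e^{-\rho/2}\sinh\rho\ge\sinh(\rho/2)$.

Let $Y$ be the metric star with $M$ legs of length one. In each factor, map the $i$th leg affinely onto $[o,a_i]$. This defines a $\rho$-Lipschitz map $\iota:Y\times Y\to C$.

Given a permutation $\pi$ of the labels $1,\dots,M$, number the $2M$ legs of the two factors as follows. Leg $2i-1$ is the leg labelled $\pi(i)$ in the first factor, and leg $2i$ is the leg labelled $\pi(i)$ in the second.

For $x\in C$, let $d_k(x)$ be the distance from the image of the tip of leg $k$ to the corresponding coordinate of $x$. Put
$$w_k=(1-4d_k/\rho)_+,\qquad z_k=\Big(w_k-\max_{|j-k|>1}w_j\Big)_+,\qquad r=\max_kz_k,\qquad t=\frac{\sum_kkz_k}{\sum_kz_k},$$
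where $t$ is defined when $r>0$. By (4.1), at most one $w_k$ is nonzero in each factor. The vector $z=(z_k)$ is $(8/\rho)$-Lipschitz in the maximum norm, and it is supported on at most two consecutive indices.

*The maps.* Define a 2-Lipschitz path $\Gamma:[1,2M]\to Y\times Y$ as follows. For $s\in[0,1]$, the point $\Gamma(k+s)$ has one coordinate at height $\min\{1,2-2s\}$ on leg $k$, and the other at height $\min\{1,2s\}$ on leg $k+1$. Extend $\Gamma$ to $\mathbb R$ by constants. By (4.1),
$$r(\iota\Gamma(s))=1,\qquad t(\iota\Gamma(s))\ge\min\{s,2M\}-1.\tag{4.2}$$
Let $T=\iota\circ S$, where
$$Sx=\begin{cases}\Gamma(1),&r=0,\\(1-3r)\Gamma(1)\oplus3r\,\Gamma(t-3),&0<r\le1/3,\\\Gamma(t+18r-9),&1/3\le r\le2/3,\\\Gamma(t+3),&r\ge2/3.\end{cases}$$
Near a point where $z_k=r>0$, we have $t=k+(z_{k+1}-z_{k-1})/(z_{k-1}+z_k+z_{k+1})$, with $z_0=z_{2M+1}=0$. So the local Lipschitz constant of $t$ is at most $40/(\rho r)$. Since the metric of $Y\times Y$ is convex, the weight $3r$ cancels the factor $1/r$. Hence $T$ is $\Lambda$-Lipschitz for an absolute constant $\Lambda$.

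By Example 2.5 and Brouwer's theorem, $f=(L/\Lambda)f_T$ satisfies (i).

*Approximate solutions.* Let $\delta=10^{-3}$ and $\varepsilon\le\delta L\rho/(2\Lambda)$. Let $x$ be an $\varepsilon$-solution, and write $r=r(x)$, $t=t(x)$. Taking $y=Tx$ in (1.4) gives $d(x,Tx)\le\delta\rho$, so
$$\|z(Tx)-z(x)\|_\infty\le8\delta.\tag{4.3}$$

Suppose first that $r\le1/3$. If $r=0$ or $t\le4$, then $Sx=\Gamma(1)$ and $r(Tx)=1$, contradicting (4.3). Otherwise $z(Tx)$ is supported on indices at most $\lceil t\rceil-3$, while $z(x)$ is supported on $\{\lfloor t\rfloor,\lceil t\rceil\}$. Thus $r\le8\delta$. But then $d(Tx,\iota\Gamma(1))\le72\delta\rho$, so $r(Tx)\ge1-576\delta>16\delta$. This again contradicts (4.3).

Hence $r>1/3$. By (4.2) and (4.3), $r\ge1-8\delta$, so $Sx=\Gamma(t+3)$. Choose $k$ with $z_k(x)=r$. Then $|t-k|\le1/2$ and $z_k(Tx)>0$, so $t(Tx)<t+2$. By (4.2), this forces $t>2M-3$, and therefore $k\ge2M-3$.

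Every point within distance $\delta\rho$ of $x$ has $w_k>0$. One of its coordinates is therefore within $\rho/4$ of $a_{\pi(M-1)}$ or $a_{\pi(M)}$.

*The lower bound.* Choose $\pi$ uniformly at random and reveal $\pi(1)$. Let a *call* return the predecessor or the successor of a chosen label in the list $\pi$, or report that there is none.

The point $Tx$ is determined by $x$, by $\pi(1)$, and by the list entries within two positions of the at most two labels $i$ for which a coordinate of $x$ is at distance less than $\rho/4$ from $a_i$. So a query can be simulated by eight calls. After a correct output, four more calls produce the answer "no successor".

Suppose that $j$ calls have been made without that answer. The known links split the labels into at least $M-j$ chains, and all orders of these chains beginning with the chain of $\pi(1)$ are equally likely. The next call therefore gives that answer with probability at most $1/(M-j-1)$. Consequently, $M/4$ or fewer calls give it with probability at most $1/3$.

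A successful algorithm of cost $q$ must thus satisfy $8q+4>M/4$. Since $R$ is a fixed multiple of $\rho$, claim (ii) follows. □

## 5 Conclusion

For bifunctions satisfying (A1)–(A3) on bounded closed convex sets, curvature at most $-\kappa<0$ makes monotonicity unnecessary for every tolerance above $2\sqrt{c_1c_2/\kappa}$. Over the class of complete CAT$(-\kappa)$ spaces, this number is the exact threshold both for the existence of approximate solutions and for locating them at a cost subexponential in the diameter. Nonpositive curvature alone gives neither conclusion: existence fails in Hilbert space, and efficient computation fails on $4\times4$ positive definite matrices. We have not decided what happens at the threshold itself, or on $P(2,\mathbb R)$ and $P(3,\mathbb R)$.
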